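\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.04in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bG}{\bm{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\eh}{\hat{\epsilon}}

\title{A Second-Moment Proof of Almost Sure Convergence for a\\ Bi-Fidelity Stochastic Trust Region Method}
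\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASTRO-BFDF, due to Ha and Mueller, is a derivative-free trust region method that minimizes a noisy high-fidelity (HF) objective with the help of a low-fidelity (LF) simulation. Their main theorem asserts that the HF gradient tends to zero almost surely along the iterates. We give a short, direct proof that uses only second moments of the noise, and whose only outside tool is Doob's inequality. We also clarify for which form of the method the theorem is true. The written description accepts an LF step only if the LF model gradient is large enough, whereas the pseudocode omits this test. With the test, we prove the theorem for all parameter values. Without it, we prove the theorem when the correlation threshold exceeds the shrinkage factor, and we show by a noise-free example that it can fail otherwise.
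\end{abstract}

\section{Introduction}
Consider the stochastic optimization problem
\[
\min_{\bx\in\R^d} f^h(\bx)=\E[F^h(\bx,\xi^h)],
\]
in which $f^h$ is smooth, bounded below, and accessible only through an expensive HF simulation $F^h$. A cheaper LF simulation $F^\ell$ is also available. Its mean $f^\ell$ need not resemble $f^h$. The trust region (TR) method ASTRO-BFDF of Ha and Mueller \cite{HM} uses $F^\ell$ to propose steps and as a control variate. The main result of \cite{HM}, Theorem~2, states that its iterates satisfy
\begin{equation}\label{eq:lim}
\lim_{k\to\infty}\|\nabla f^h(\bX_k)\|=0\quad\text{with probability one.}
\end{equation}
Any proof of \eqref{eq:lim} has to answer two questions.
\begin{enumerate}
\item[Q1.] In what sense must the function estimates be accurate?
\item[Q2.] Why can the iterates not drift away after becoming nearly stationary?
\end{enumerate}
We first recall how these questions have been answered before.

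\subsection{Convergence Proofs for Adaptive Sampling}
The proof in \cite{HM} follows the analyses of the single-fidelity method ASTRO-DF \cite{SHP,HS,HSP}. For Q1, Bernstein's inequality and the Borel--Cantelli lemma show that the errors eventually lie below any fixed multiple of the squared TR radius. For Q2, one shows in turn that the radii vanish, that the model gradients are consistent, that small radii lead to success, and that $\liminf\|\nabla f^h(\bX_k)\|=0$. These steps occupy Theorem~1 and Lemmas~5--11 of \cite{HM}, and rely on an imported interpolation bound and on an argument from \cite{HS}. A contradiction argument with two interlaced subsequences then gives the limit. Recent single-fidelity analyses \cite{ASJ,DSC} also pass through a $\liminf$ result and a crossing argument.

\subsection{Two Ideas from Direct Search}
We borrow a shorter answer to each question. Rinaldi, Vicente, and Zeffiro \cite[Theorem~3.1 and Lemma~3.2]{RVZ} first bound the expected sum of a power of the step sizes, using a potential of the kind found in \cite{LB,CMS}. Only afterwards do they deduce that the errors are small relative to the step size. Their conclusion concerns Clarke stationarity along subsequences.

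Dzahini, Rinaldi, Royer, and Zeffiro \cite[Lemma~2.5 and Theorem~2.2]{DRRZ} obtain a full limit for deterministic direct search by observing that, when successful steps expand the step size, each late iterate is close to an unsuccessful one. They trace this idea to earlier work on line search and on direct search over manifolds. It does not apply as it stands to ASTRO-BFDF, where a successful LF step may leave both radii unchanged.

\subsection{Summary of Results and Insight}
\begin{enumerate}
\item[(a)] For Q1, a mean-square bound on the errors is enough. Finite variance replaces the Bernstein condition, and the sample size inflation factor may diverge arbitrarily slowly.
\item[(b)] For Q2, the distance traveled since the last unsuccessful iteration tends to zero. With (a), this proves \eqref{eq:lim} for the method as described in the text of \cite{HM} (Theorem~\ref{thm:main}). The proof consists of three short lemmas and a telescoping sum. It needs no tail bound, no Borel--Cantelli lemma, no crossing argument, and no lemma from \cite{HM}.
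\item[(c)] The pseudocode of \cite{HM} lacks one acceptance test that its text describes. For that variant, \eqref{eq:lim} is \emph{false} in general (Proposition~\ref{prop:example}). We prove it under a condition on the parameters, and we prove convergence along the unsuccessful iterations for all parameters.
\end{enumerate}
Two uniform bounds on which the argument of \cite{HM} relies tacitly are stated here as Assumption~\ref{as:tacit}.

\section{Preliminaries}
\subsection{Notation}
We write $f=f^h$ and $f_*=\inf f$. The norm is Euclidean, and $\cB(\bx;r)$ is a closed ball. The HF and LF radii at the start of iteration $k$ are $\Delta_k$ and $\Delta_k^\ell$, and $\cF_k$ is the history up to that time. For $q\in\{h,\ell\}$, $\Fb^q(\bx,n)$ is the average of the first $n$ replications of $F^q$ at $\bx$.

\subsection{Key Definitions}
\begin{definition}[local model]
A model on $\cB(\bX_k;r)$ is a function
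\[
M(\bX_k+\bs)=M(\bX_k)+\bG^\top\bs+\tfrac12\bs^\top\sH\bs
\]
that interpolates function estimates at design points $\bX_k^0=\bX_k,\bX_k^1,\dots,\bX_k^p$ in this ball, with $p$ fixed. Its \emph{candidate} is an approximate minimizer of $M$ on the ball. An HF model $M^h$ interpolates estimates of $f^h$, and an LF model $M^\ell$ interpolates estimates of $f^\ell$.
\end{definition}

\subsection{Standing Assumptions}
Assumptions~\ref{as:f}--\ref{as:hess} correspond to those with the same numbers in \cite{HM}.

\begin{assumption}[function]\label{as:f}
We have $f_*>-\infty$, and $\nabla f^h$ and $\nabla f^\ell$ are $\kappa_{Lg}$-Lipschitz on an open set containing all trust regions.
\end{assumption}

\begin{assumption}[stochastic noise]\label{as:noise}
There is a constant $\sigma$ with the following property. Let $E_1,E_2,\dots$ be the errors of the successive replications of either oracle at a point evaluated in iteration $k$. Then $(E_j)$ is a martingale difference sequence for a filtration $(\cG_j)_{j\ge0}$ with $\cG_0\supset\cF_k$, and $\sum_{j\le n}\E[E_j^2\mid\cG_{j-1}]\le n\sigma^2$ for all $n$.
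\end{assumption}

This keeps only the second-moment part of the condition in \cite{HM}. No independence between points or between oracles is required.

\subsection{A Useful Result}
We use Doob's $L^2$ inequality \cite[Chapter~14]{W} in conditional form: a square integrable martingale $(S_n,\cG_n)$ satisfies
\begin{equation}\label{eq:doob}
\E\Big[\max_{n\le t}S_n^2\,\Big|\,\cG_0\Big]\le4\,\E[S_t^2\mid\cG_0]\qquad\text{for every }t.
\end{equation}

\section{The Bi-Fidelity Trust Region Method}
\subsection{Adaptive Sampling}
All estimates of $f$ come from the routine BFAS \cite[Algorithm~1]{HM}. Called at $\bx$ with radius $r$ in iteration $k$, it returns
\begin{equation}\label{eq:bfas}
\Ft(\bx)=\Fb^h(\bx,N)-C\big(\Fb^\ell(\bx,N)-\Fb^\ell(\bx,V)\big),
\qquad N,V\ge\frac{\sigma_0^2\lambda_k}{\kappa^2r^4}.
\end{equation}
Here $N,V,C$ depend on the samples, and $C=0$ when crude Monte Carlo is selected. The lower bound holds because BFAS starts from it and only adds samples. The constants $\sigma_0,\kappa$ are positive, and $\lambda_k>0$ is deterministic. We require only $\lambda_k\to\infty$, which covers the logarithmic choices in \cite{HM}. Nothing else about BFAS is needed.

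\subsection{The Iteration}
The parameters are $\gamma_1>1$; $\gamma_2,\eta,\alpha_{th}\in(0,1)$; $\mu,\zeta,\Delta_{\max}>0$; and $\eh\ge0$. The initial state is deterministic, with $0<\Delta_0^\ell\le\Delta_0$ and $\alpha_0>0$. Iteration $k$ of \cite[Algorithms~2 and~3]{HM} sets $(r,\alpha)=(\Delta_k^\ell,\alpha_k)$ and proceeds as follows.

\medskip\noindent\textbf{Step 1 (LF trials).} While $\alpha\ge\alpha_{th}$, build $M^\ell$ on $\cB(\bX_k;r)$, compute its candidate $\bY$, and call BFAS with radius $r$ at $\bX_k$ and $\bY$. If
\begin{equation}\label{eq:lftest}
\Ft(\bX_k)-\Ft(\bY)\ge\eta\max\{\zeta\Delta_k^2,\ M^\ell(\bX_k)-M^\ell(\bY)\}
\quad\text{and}\quad\|\nabla M^\ell(\bX_k)\|\ge\eh,
\end{equation}
end the iteration with
\[
\bX_{k+1}=\bY,\quad\Delta^\ell_{k+1}=\gamma_1r,\quad
\Delta_{k+1}=\max\{\gamma_1r,\Delta_k\},\quad\alpha_{k+1}=\min\{\gamma_1\alpha,1\}.
\]
In this case write $k\in\cL$ and $r_k=r$. Otherwise multiply $r$ and $\alpha$ by $\gamma_2$ and continue the loop.

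\medskip\noindent\textbf{Step 2 (HF trial).} If no LF trial was accepted, build $M^h$ and $M^\ell$ on $\cB(\bX_k;\Delta_k)$ and compute their candidates $\bY^h$ and $\bY^\ell$. All HF estimates come from BFAS with radius $\Delta_k$. If
\begin{equation}\label{eq:hftest}
\Ft(\bX_k)-\Ft(\bY^h)\ge\eta\big(M^h(\bX_k)-M^h(\bY^h)\big)
\quad\text{and}\quad\mu\|\nabla M^h(\bX_k)\|\ge\Delta_k,
\end{equation}
write $k\in\cH$, let $\bX_{k+1}$ be the candidate with the smaller estimate, and set $\Delta_{k+1}=\min\{\gamma_1\Delta_k,\Delta_{\max}\}$. Otherwise the iteration is \emph{unsuccessful}: write $k\in\cU$, and set $\bX_{k+1}=\bX_k$ and $\Delta_{k+1}=\gamma_2\Delta_k$. In both cases $\Delta_{k+1}^\ell=\min\{r,\Delta_{k+1}\}$. Finally, $\alpha_{k+1}=\gamma_1\alpha$ if
\begin{equation}\label{eq:alphatest}
\Ft(\bX_k)-\Ft(\bY^\ell)\ge\eta\max\{\zeta\Delta_k^2,\ M^h(\bX_k)-M^h(\bY^\ell)\},
\end{equation}
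and $\alpha_{k+1}=\gamma_2\alpha$ otherwise.

\begin{remark}[text and pseudocode]\label{rem:reading}
Section~3.2 of \cite{HM} requires an accepted LF candidate to have a ``sufficiently large model gradient norm.'' This is the case $\eh>0$; the threshold $\eh$ itself survives in comments in the source file of \cite{HM}. The pseudocode has no such test, which is the case $\eh=0$. We analyze both.

We also follow the text over the pseudocode at two misprints. The printed loop condition is $\alpha<\alpha_{th}$, under which rejections could never end the loop. The printed update of $\Delta^\ell_{k+1}$ in Step~2 has $\Delta_k$ in place of $\Delta_{k+1}$, which would break the relation $\Delta_k^\ell\le\Delta_k$ stated and used in \cite{HM}.
\end{remark}

The updates give, for every $k$,
\begin{equation}\label{eq:basic}
\Delta_k^\ell\le\Delta_k,\qquad\|\bX_{k+1}-\bX_k\|\le\Delta_k,\qquad\Delta_{k+1}\le\gamma_1\Delta_k.
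\end{equation}
They also give $\alpha_k\le\max\{\alpha_0,\gamma_1\}$. Hence the number of LF trials per iteration is bounded, and an iteration makes at most $m$ calls to BFAS, for some constant $m$.

\section{Convergence Analysis}
Two further assumptions from \cite{HM} concern the models.

\begin{assumption}[Cauchy reduction]\label{as:cauchy}
For some $\kappa_{fcd}\in(0,1]$, the candidate $\bY$ of each model $M$ on $\cB(\bX_k;r)$ satisfies $M(\bX_k)-M(\bY)\ge\frac12\kappa_{fcd}\|\bG\|\min\{\|\bG\|/\|\sH\|,r\}$, where the quotient is $+\infty$ if $\sH=0$.
\end{assumption}

\begin{assumption}[bounded Hessians]\label{as:hess}
For some $\kappa_H>0$, every model satisfies $\|\sH\|\le\kappa_H$.
\end{assumption}

\begin{assumption}[uniformity]\label{as:tacit}
There are constants $\Lambda$ and $c_{\max}$ such that
\begin{enumerate}[nosep]
\item[(a)] the HF design points satisfy $\Delta_k\|\bw\|\le\Lambda\max_i|\bw^\top(\bX_k^i-\bX_k)|$ for all $\bw\in\R^d$;
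\item[(b)] the coefficient in \eqref{eq:bfas} satisfies $|C|\le c_{\max}$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:tacit} is not listed in \cite{HM}, but the proof there depends on both parts. Part~(a) follows from the uniform poisedness \cite{CSV} that makes the constants of \cite[Lemma~2]{HM} independent of $k$. For the points $\bX_k\pm\Delta_k\bm e_i$ it holds with $\Lambda=\sqrt d$. As for (b), the constants of \cite[Lemma~5]{HM} grow with the coefficient, and \cite[Lemma~6]{HM} sums the resulting tail bounds over $k$ as if the coefficient were fixed. All these bounds may be random (Remark~\ref{rem:random}), but we do not treat runs with unbounded coefficients.

\subsection{Main Result}
\begin{theorem}[almost sure convergence]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:tacit} hold. If $\eh>0$ or $\alpha_{th}>\gamma_2$, then
\[
\lim_{k\to\infty}\|\nabla f^h(\bX_k)\|=0\quad\text{with probability one.}
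\]
For all values of $\eh$ and $\alpha_{th}$, with probability one, $\cU$ is infinite and the limit holds along $\cU$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $e_k$ be the largest error $|\Ft(\bx)-f(\bx)|$ among the BFAS calls of iteration $k$. For $k\notin\cU$, let $D_k=\Ft(\bX_k)-\Ft(\bX_{k+1})$, computed with the estimates of the accepted trial. For $k\in\cU$, let $D_k=0$. In either case,
\begin{equation}\label{eq:D}
D_k\le f(\bX_k)-f(\bX_{k+1})+2e_k.
\end{equation}

We begin with the noise. A supremum over sample sizes, bounded by the standard dyadic argument, removes any need to know how BFAS chooses $N$, $V$, and $C$.

\begin{lemma}\label{lem:noise}
There is a constant $\kappa_e$ such that $\E[e_k^2\mid\cF_k]\le\kappa_e^2\Delta_k^4/\lambda_k$ for all $k$.
\end{lemma}
\begin{proof}
The integer $n_k=\lceil\sigma_0^2\lambda_k\kappa^{-2}\Delta_k^{-4}\rceil$ is $\cF_k$-measurable. Every call uses a radius at most $\Delta_k$, so $N,V\ge n_k$. Let $S_n$ be the sum of the first $n$ errors of oracle $q$ in call $i$, and put $W_i^q=\sup_{n\ge n_k}|S_n|/n$, with $W_i^q=0$ if that call is not made. Applying \eqref{eq:doob} and Assumption~\ref{as:noise} on each range $2^jn_k\le n\le2^{j+1}n_k$ gives
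\[
\E[(W_i^q)^2\mid\cF_k]\le\sum_{j\ge0}\frac{4\cdot2^{j+1}n_k\sigma^2}{(2^jn_k)^2}
=\frac{16\sigma^2}{n_k}\le\frac{16\sigma^2\kappa^2}{\sigma_0^2}\,\frac{\Delta_k^4}{\lambda_k}.
\]
By \eqref{eq:bfas}, $e_k\le\sum_{i\le m}(W_i^h+2c_{\max}W_i^\ell)$, and the claim follows.
\end{proof}

The next lemma holds on every sample path, however large the errors are. Its proof condenses the usual interpolation estimates \cite{CSV} into one Taylor bound, used twice.

\begin{lemma}\label{lem:step}
There are constants $\theta,\kappa_g>0$ such that
\[
D_k\ge\theta\Delta_k^2\quad\text{for }k\notin\cU,
\qquad
\|\nabla f(\bX_k)\|\le\kappa_g\Big(\Delta_k+\frac{e_k}{\Delta_k}\Big)\quad\text{for }k\in\cU.
\]
\end{lemma}
\begin{proof}
In Step~2, write $\bG=\nabla M^h(\bX_k)$, and let $P=M^h(\bX_k)-M^h(\bY^h)$ and $A=\Ft(\bX_k)-\Ft(\bY^h)$ be the predicted and estimated reductions. With $c_0=\frac12\kappa_{fcd}\min\{1,(\mu\kappa_H)^{-1}\}$, Assumptions~\ref{as:cauchy} and~\ref{as:hess} give
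\begin{equation}\label{eq:pred}
P\ge c_0\|\bG\|\Delta_k\quad\text{whenever }\mu\|\bG\|\ge\Delta_k.
\end{equation}
By \eqref{eq:lftest}, \eqref{eq:hftest}, and \eqref{eq:pred}, the first claim holds with $\theta=\eta\min\{\zeta,c_0/\mu\}$.

Now let $k\in\cU$, and put $\bw=\bG-\nabla f(\bX_k)$ and $R=\frac12(\kappa_{Lg}+\kappa_H)\Delta_k^2+2e_k$. At each point $\bx$ evaluated in Step~2, Taylor's theorem gives
\[
\Big|\big[M^h(\bx)-M^h(\bX_k)\big]-\big[\Ft(\bx)-\Ft(\bX_k)\big]-\bw^\top(\bx-\bX_k)\Big|\le R.
\]
At a design point the two brackets cancel, so $\|\bw\|\Delta_k\le\Lambda R$ by Assumption~\ref{as:tacit}(a). Taking $\bx=\bY^h$ then gives $|P-A|\le(1+\Lambda)R$. Since \eqref{eq:hftest} fails, either $\|\bG\|<\Delta_k/\mu$, or \eqref{eq:pred} applies and $A<\eta P$. In the latter case,
\[
(1-\eta)c_0\|\bG\|\Delta_k\le(1-\eta)P<P-A\le(1+\Lambda)R.
\]
In both cases,
\[
\|\nabla f(\bX_k)\|\le\|\bG\|+\|\bw\|\le\frac{\Delta_k}{\mu}+\Big(\frac{1+\Lambda}{(1-\eta)c_0}+\Lambda\Big)\frac{R}{\Delta_k}.\qedhere
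\]
\end{proof}

One potential function now controls every quantity in Lemma~\ref{lem:step}.

\begin{lemma}\label{lem:sum}
With probability one, $\sum_k\big(\Delta_k^2+D_k+e_k^2/\Delta_k^2\big)<\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:basic} and Lemma~\ref{lem:step}, every iteration has $D_k\ge0$ and $\Delta_{k+1}^2\le\gamma_2^2\Delta_k^2+(\gamma_1^2/\theta)D_k$. Put $a=1+\gamma_1^2/\theta$, $b=(1-\gamma_2^2)/2$, and $\Phi_k=\Delta_k^2+a(f(\bX_k)-f_*)\ge0$. Then \eqref{eq:D} gives
\begin{equation}\label{eq:pot}
\Phi_{k+1}+D_k\le\Phi_k-2b\Delta_k^2+2ae_k.
\end{equation}
Each $\Phi_k$ is a bounded random variable, by \eqref{eq:basic}. Lemma~\ref{lem:noise} and Jensen's inequality give $\E e_k\le\kappa_e\lambda_k^{-1/2}\E\Delta_k^2$. Since $\lambda_k\to\infty$, for all large $k$ we obtain
\[
b\,\E\Delta_k^2+\E D_k\le\E\Phi_k-\E\Phi_{k+1}.
\]
Thus $\sum_k\E\Delta_k^2$ and $\sum_k\E D_k$ are finite. So is $\sum_k\E[e_k^2/\Delta_k^2]$, because its terms are at most $\kappa_e^2\lambda_k^{-1}\E\Delta_k^2$ by Lemma~\ref{lem:noise}. A nonnegative series with finite mean is finite almost surely.
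\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a path on which the series in Lemma~\ref{lem:sum} converges. Then $\Delta_k\to0$ and $e_k/\Delta_k\to0$. For large $j$ the cap $\Delta_{\max}$ is inactive, so $\Delta_{j+1}=\gamma_1\Delta_j$ on $\cH$, while $\Delta_{j+1}\ge\Delta_j$ on $\cL$. Since the radii vanish, $\cU$ is infinite. By Lemma~\ref{lem:step}, $\nabla f(\bX_k)\to0$ along $\cU$, which is the second assertion.

For large $k$, let $u=u(k)$ be the last unsuccessful iteration before $k$. Then $u\to\infty$, and
\[
\|\nabla f(\bX_k)\|\le\|\nabla f(\bX_u)\|+\kappa_{Lg}(H_k+L_k),
\qquad
H_k=\sum_{j\in\cH\cap(u,k)}\Delta_j,\quad L_k=\sum_{j\in\cL\cap(u,k)}r_j.
\]
The first term tends to zero. So does $H_k$, because
\begin{equation}\label{eq:tele}
(\gamma_1-1)H_k\le\sum_{u<j<k}(\Delta_{j+1}-\Delta_j)\le\Delta_k.
\end{equation}
It remains to show that $L_k\to0$.

Suppose $\eh>0$. For large $j\in\cL$ we have $r_j\le\eh/\kappa_H$, so \eqref{eq:lftest} and Assumption~\ref{as:cauchy} give $D_j\ge\frac12\eta\kappa_{fcd}\,\eh\,r_j$. Hence $\sum_{j\in\cL}r_j<\infty$, and $L_k\to0$.

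Suppose instead that $\alpha_{th}>\gamma_2$. If $j,j+1\in\cL$, then $\alpha_{j+1}\le1$, so iteration $j+1$ can make only one LF trial, and $r_{j+1}=\gamma_1r_j$. A maximal block of consecutive indices in $\cL\cap(u,k)$ that ends at $t-1$ therefore contributes at most $\gamma_1r_{t-1}/(\gamma_1-1)\le\Delta_t/(\gamma_1-1)$ to $L_k$. Here $t\in\cH\cap(u,k)$ or $t=k$. Summing over blocks gives $L_k\le(H_k+\Delta_k)/(\gamma_1-1)\to0$.
\end{proof}

\begin{remark}[random bounds]\label{rem:random}
It is enough that $\Lambda$, $\kappa_H$, and $c_{\max}$ be finite almost surely. The bound $\Lambda$ is used only pathwise. For the other two, fix an integer $B$, use $B$ in their place, and replace $e_k$ by $\sum_i(W_i^h+2BW_i^\ell)$. Let $I_k$ be the $\cF_k$-measurable indicator that all Hessians and coefficients before iteration $k$ are bounded by $B$. The right side of \eqref{eq:pot} is nonnegative, so \eqref{eq:pot} holds with its left side multiplied by $I_{k+1}$ and its right side by $I_k$. The same proof then applies on the event that every $I_k$ equals one. Take the union over $B$.
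\end{remark}

\section{A Synthetic Counterexample}
This section is not needed for the proof above. It shows that the condition in Theorem~\ref{thm:main} cannot be dropped, even with exact function values and exact subproblem solutions.

\begin{proposition}\label{prop:example}
Let $\eh=0$, $\gamma_1=\mu=2$, $\gamma_2=\eta=\frac12$, $\zeta=\frac18$, and $\frac14<\alpha_{th}\le\frac12$. There is a noise-free instance in $\R^2$ that satisfies Assumptions~\ref{as:f}--\ref{as:tacit} and has $\limsup_k\|\nabla f^h(\bX_k)\|\ge1$.
\end{proposition}
\begin{proof}
\emph{The instance.} Let $\psi(x)=2^{-x}$ for $x\ge0$, extended to $x<0$ by its tangent line at $0$. Let $\phi$ be a smooth function supported in $\cB(\bm0;\frac18)$ with $\phi(\bm0)=1$. Define
\begin{gather*}
\cP=\{(x,2^{-n}):\ n\ge1,\ x\in[n,n+1]\cap2^{-n-1}\mathbb{Z}\},\\
f^h(x,y)=\psi(x)+\sin^2(\pi x)\sin y,\qquad
f^\ell(x,y)=\psi(x)-\sum_{(v,z)\in\cP}2z^2\phi\Big(\frac{x-v}{z},\frac{y-z}{z}\Big).
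\end{gather*}
The bumps in $f^\ell$ have disjoint, locally finite supports in $\{y>0\}$ and uniformly bounded second derivatives. Hence Assumption~\ref{as:f} holds. The oracles are exact, and we take $C=0$.

As in the implementation in \cite{HM}, the models have diagonal Hessians. They interpolate at $\bX_k$ and $\bX_k\pm t\bm e_i$, with $t=r$ in Step~1 and $t=\Delta_k/4$ in Step~2, so $\Lambda=4\sqrt2$. Candidates are exact minimizers.

\emph{Two kinds of trial.} Let $n$ be large and $\delta=2^{-n}$. Suppose that $\Delta_k=\delta$ and $\bX_k=(x,0)$ with $x\in[n,n+1]\cap\frac\delta2\mathbb{Z}$, so that $\delta/2\le\psi(x)\le\delta$. The terms $o(1)$ below refer to $n\to\infty$ and are uniform in $x$.

(R) An LF trial with $(x,r)\in\cP$ is rejected. Indeed, the part of the model that depends on $y$ is $-ry-y^2$. The candidate $\bY$ therefore has $0\le y\le r$, and the predicted reduction is at least $2r^2$. Also $\psi(x)\le r$, so the actual reduction satisfies
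\[
f^h(\bX_k)-f^h(\bY)\le\psi(x)-\psi(x+r)\le r\psi(x)\ln2<\eta\cdot2r^2.
\]

(A) Suppose a model with radius $\varrho\in\{\delta/2,\delta\}$ interpolates values of $\psi$ alone. It is then independent of $y$, with slope $-(1+o(1))\psi(x)\ln2$ and curvature $O(\psi(x))$. Its unique minimizer is $(x+\varrho,0)$. The predicted and actual reductions both equal $(1+o(1))\varrho\psi(x)\ln2$, which exceeds $\zeta\delta^2$. So the candidate passes the reduction test in \eqref{eq:lftest} or \eqref{eq:alphatest}. This case applies to an LF trial with $r=\delta/2$ and $x<n+1$, since the bumps at height $\delta/2$ are centered at abscissas at least $n+1$. It also applies to both models of Step~2 at $x=n+1$.

In both cases the model Hessian has norm at most $2$.

\emph{The trajectory.} Start from
\begin{equation}\label{eq:state}
(\bX_k,\Delta_k,\Delta_k^\ell,\alpha_k)=\big((n,0),\ \delta,\ \delta/2,\ 1/2\big).
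\end{equation}
By (A), the first trial is accepted, and the state becomes $((n+\delta/2,0),\delta,\delta,1)$. From a state $((x,0),\delta,\delta,1)$ with $x<n+1$, the radius $\delta$ is rejected by (R) and the radius $\delta/2$ is accepted by (A). The next state is $((x+\delta/2,0),\delta,\delta,1)$.

At $x=n+1$, both radii are rejected by (R), so Step~2 begins with $(r,\alpha)=(\delta/4,1/4)$. By (A), test \eqref{eq:alphatest} holds and $\alpha$ doubles. However, $\mu\|\nabla M^h(\bX_k)\|=(1+o(1))\delta\ln2<\delta$, so the iteration is unsuccessful. The new state is \eqref{eq:state} with $n+1$ in place of $n$.

By induction, the iterates visit $(n+\frac12,0)$ for every large $n$. At these points $\partial f^h/\partial y=1$.
\end{proof}

The example locates the gap in the proof of \cite[Theorem~2]{HM}. That proof infers from \cite[Lemma~10]{HM} that $\Delta_k$ eventually exceeds a fixed multiple of $\|\nabla f^h(\bX_k)\|$. The lemma says only that iterations with a smaller radius are successful, and LF successes need not enlarge $\Delta_k$. Note also that every accepted trial in the example satisfies $\mu\|\nabla M^\ell(\bX_k)\|\ge r$. Using this relative test in place of a fixed threshold $\eh$ would therefore not restore \eqref{eq:lim}.

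\section{Conclusion}
The convergence of ASTRO-BFDF follows from three facts. The squared radii have a finite expected sum, the gradient is small at late unsuccessful iterations, and the path traveled between two such iterations is short. The first two need only a mean-square error bound. The third holds if the LF gradient test is kept, or if $\alpha_{th}>\gamma_2$. An implementation should include one of these two safeguards, since without them only subsequential convergence can be guaranteed.

\end{document}
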